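\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ot}{\widetilde O_p}

\begin{document}

\title{Optimal Manifold Regression: Rate $n^{-2}$ at Folds, Rate $n^{-1}$ at Ends,\\ and Root-$n$ Efficiency Elsewhere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manifold regression describes a multivalued input-output relation by a parametric curve, observed with exact inputs and Gaussian output noise.
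The existing theory gives consistency, without a rate, for a profile estimator whose population criterion is assumed to be minimized at the truth.
This paper shows that the assumption fails for a standard hysteresis loop at every noise level, and constructs an estimator that does not need it.
The new estimator is strongly consistent for every continuous compact family and every latent distribution as soon as the curve determines the parameter, a condition that is also necessary.
For regular curves, and an unknown latent density that need only be bounded away from zero and infinity, it attains three rates at once.
The inputs at which the curve folds are estimated at rate $n^{-2}$, the inputs at which it ends at rate $n^{-1}$, and the remaining directions of the parameter at rate $n^{-1/2}$ with the semiparametrically efficient covariance.
Matching lower bounds are proved, with no logarithmic gap.
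The resulting set-valued predictions are root-$n$ accurate in Hausdorff distance, uniformly outside a set of inputs of probability $O_p(1/n)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Ordinary regression assigns one predicted output to each input.
Hysteresis loops and other folded response curves do not fit this convention, because one input is compatible with several outputs.
\citet{LL} call such relations non-one-to-one (noto) and model them by a curve with a latent coordinate,
\begin{equation}
\label{eq:model}
X=\psi_x(T;\theta^\star),\qquad Y=\psi_y(T;\theta^\star)+\varepsilon .
\end{equation}
The map $\Psi=(\psi_x,\psi_y)$ is known, $T$ has an unknown distribution with support $[0,\eta^\star]$, and $\varepsilon\sim\mathcal N(0,v^\star)$ is independent of $T$.
The shape parameter $\theta^\star$, the domain volume $\eta^\star$ and the variance $v^\star>0$ are estimated from $n$ independent pairs $(X_i,Y_i)$.
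The prediction at an input is the set of outputs on the fitted curve above it.

Theorem~1 of \citet{LL} states that their regularized profile optimization (RPO) estimator of $\theta^\star$ is consistent under two main hypotheses.
The profiled loss must be finite and continuous on the search set, and its expectation must have a well-separated minimum at $\theta^\star$.
No rate is given, and their prediction theorem takes consistency of the estimated domain volume as a further hypothesis.
To our knowledge, no stronger result is available for model~\eqref{eq:model}.
The hypothesis on the expected loss is restrictive: it fails, and RPO is inconsistent, for one of the curves studied in that paper.

This work rests on two features of the model.
First, inputs are exact, and they accumulate where the curve has a vertical tangent.
Such \emph{folds} can be located far more accurately than the root-$n$ rate suggests.
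Second, a polynomial that vanishes on all branches of the curve can be corrected exactly for Gaussian noise.
This gives estimating equations that are unbiased whichever branch produced an observation, so no observation has to be assigned to a branch.

Several neighboring problems have been studied.
Given the input, \eqref{eq:model} is a mixture of regressions with input-dependent proportions.
\citet{HY} obtain optimal rates for such mixtures with a fixed number of linear components and smooth proportions.
Here the components merge and terminate at unknown inputs, and the proportions need not be continuous.
Modal regression \citep{CGTW} also predicts a set, but it targets the modes of the noisy conditional density, which generally differ from the branches.
With Gaussian noise in every coordinate, nonparametric manifold estimation has logarithmic rates \citep{GPVW}, and \citet{LK} recover piecewise linear curves from moments when the latent law and noise level are known.
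The rates $n^{-1}$ for a jump and $n^{-2}$ for an inverse square-root pole are classical in fully parametric families \citep[Chapters V and VI]{IH}, and \citet{CH} treat jump parameters and regular parameters jointly.
In the present problem both singularities occur together with an infinite-dimensional nuisance parameter, and they may lie among the inputs generated by other branches.

The contribution has three parts.
For consistency, the hypotheses on the loss are replaced by a necessary and sufficient condition (Theorem~\ref{thm:cons}).
For accuracy, one estimator attains the three rates and the efficiency bound, and none of these can be improved (Theorems~\ref{thm:rates} and~\ref{thm:lower}).
For prediction, pointwise consistency is strengthened to a uniform rate and a limit distribution (Theorem~\ref{thm:pred}).

Section~\ref{sec:example} introduces the ideas on a hysteresis loop.
Section~\ref{sec:model} constructs the estimator and states its properties, and Section~\ref{sec:pred} turns to prediction.
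Section~\ref{sec:cases} checks the assumptions on the curves of \citet{LL}, and Section~\ref{sec:concl} discusses limitations.
All proofs are in the appendix.

\section{An Illustrative Example}
\label{sec:example}

Consider the hysteresis loop of \citet{LL},
\begin{equation}
\label{eq:hyst}
\psi_x(t;\theta)=\theta_1\cos t,\qquad \psi_y(t;\theta)=\theta_2\tanh\{\cos(t-\theta_3)\},
\end{equation}
with $\theta^\star=(2,3,0.5)$ and $T$ uniform on $[0,2\pi]$.
For a fixed $\lambda>0$, RPO minimizes
\[
\frac12\log\Big\{\frac1n\sum_{i=1}^n\Delta_{\theta,\eta}(X_i,Y_i)\Big\}+\frac{\lambda\eta}{n},
\qquad
\Delta_{\theta,\eta}(x,y)=\inf_{t\in[0,\eta]:\ \psi_x(t;\theta)=x}\{y-\psi_y(t;\theta)\}^2 .
\]
Each observation is thus charged to the nearer branch.
Noise sometimes carries an observation across the midline, and the criterion then prefers a loop that is too wide.

\begin{proposition}
\label{prop:rpo}
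In this example, let $v^\star>0$ be arbitrary.
Suppose that the search set is bounded and contains $(\theta,\eta)=((2,3a,0.5),2\pi)$ for all $a>1$ sufficiently close to one.
Then there is $\epsilon>0$ such that, almost surely for all large $n$, no RPO minimizer satisfies $\|\theta-\theta^\star\|\le\epsilon$.
\end{proposition}

Proposition~\ref{prop:rpo} is an instance of the bias of classification likelihoods \citep{BW}.
The bias may be small at low noise, but a general consistency theorem requires a different estimator.

The example also suggests the remedy.
If $\mu_1(x)$ and $\mu_2(x)$ are the two branches, then $\{Y-\mu_1(X)\}\{Y-\mu_2(X)\}-v^\star$ has conditional mean zero on either branch.
Moreover, some $T_i$ falls within $O_p(n^{-1})$ of $\pi$, so $\max_i|X_i|$ estimates $\theta_1^\star$ with error $O_p(n^{-2})$ at any noise level.
On a general curve most folds are not extreme inputs, and the number of branches changes along the input axis.
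The next section handles both complications.

\section{Manifold Regression Model}
\label{sec:model}

Estimation has two stages.
A minimum distance fit is consistent under minimal conditions, and a local refinement makes it optimal for regular curves.

\subsection{Regularized Minimum Distance}

Let $\Theta\subset\mathbb R^d$ be compact, let $0<\eta_{\min}\le\eta_{\max}<\infty$, and let $\Psi$ be continuous on $[0,\eta_{\max}]\times\Theta$.
Write $\xi=(\theta,\eta)\in\Xi=\Theta\times[\eta_{\min},\eta_{\max}]$ and $\M_\xi=\Psi([0,\eta];\theta)$, and assume $\xi^\star\in\Xi$.
Fix $B$ such that every $\M_\xi$ lies in $[1-B,B-1]^2$.
If $(X,Z)$ has law $Q$, let $P_{Q,v}$ be the law obtained by adding independent $\mathcal N(0,v)$ noise to $Z$.
The data have law $P^\star=P_{Q^\star,v^\star}$, where $Q^\star$ is the law of $\Psi(T;\theta^\star)$.
The empirical law is $P_n$, the symbol $Ph$ means $\int h\,dP$, and $d_H$ is the Hausdorff distance.

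Define a distance between laws and a measure of the size of a curve by
\begin{align*}
D^2(P,P')&=\sum_{k\ge0}\frac1{(k!)^2}\int_{-B}^B\big[(P-P')(y^k\one\{x\le u\})\big]^2du,\\
V(\xi)&=-\int_{[-B,B]^2}\dist(p,\M_\xi)\,dp .
\end{align*}
The \emph{pilot estimator} $(\bar\xi,\bar Q,\bar v)$ minimizes
\begin{equation}
\label{eq:pilot}
D(P_n,P_{Q,v})+n^{-1/3}V(\xi)
\end{equation}
over $\xi\in\Xi$, probability measures $Q$ on $\M_\xi$, and $v\ge0$.
Minimizers are chosen measurably throughout.
The first term forces the fitted curve to cover the true one, and the second removes unused pieces.

\begin{theorem}
\label{thm:cons}
(i) For every law of $T$ with support $[0,\eta^\star]$, almost surely $d_H(\M_{\bar\xi},\M_{\xi^\star})\to0$ and $\bar v\to v^\star$.
Hence $\bar\theta\to\theta^\star$ almost surely if $\M_\xi=\M_{\xi^\star}$ implies $\theta=\theta^\star$, and likewise for $\bar\eta$.

(ii) If $\M_\xi=\M_{\xi'}$, then there are latent laws with supports $[0,\eta]$ and $[0,\eta']$ under which $\xi$ and $\xi'$ give the same distribution of $(X,Y)$.
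\end{theorem}

By part (ii), the condition in part (i) is necessary for any estimator to be consistent throughout the model.
No smoothness, injectivity or restriction of the search set is needed.
Fitting the latent law as a nuisance parameter goes back to \citet{KW}, the minimum distance method to \citet{Wolf}, and the choice of the smallest object compatible with the data is in the spirit of \citet{Don}.

\subsection{Landmarks and Corrected Moments}

From now on $\Psi$ is $C^4$ on a neighborhood of $[0,\eta_{\max}]\times\Theta$, and primes on $\Psi,\psi_x,\psi_y$ denote derivatives in $t$.
The family is \emph{periodic} if $\Psi$ extends to a $C^4$ map with period $\eta_{\max}$ in $t$.
A parameter with $\theta$ interior to $\Theta$ is \emph{open} if $\eta_{\min}<\eta<\eta_{\max}$, and \emph{closed} if the family is periodic and $\eta=\eta_{\max}$.
For closed parameters the latent domain is a circle, $\eta$ is held fixed, and neighborhoods consist of closed parameters.

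A \emph{fold} is a zero $t_j$ of $\psi_x'$ in the latent domain, and $c_j=\psi_x(t_j;\theta)$ is its \emph{fold value}.
An open curve also has the \emph{end values} $e_0=\psi_x(0;\theta)$ and $e_1=\psi_x(\eta;\theta)$.
Fold and end values together form the vector $s(\xi)$ of \emph{landmarks}.
An open or closed parameter $\xi$ is \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] $\Psi'$ never vanishes, and $\psi_x''\ne0$ at every fold.
The curve has finitely many multiple points, and $\Psi(0;\theta)$ and $\Psi(\eta;\theta)$ are not among them.
In the open case, $e_0$ and $e_1$ differ from each other and from all fold values.
\item[(R2)] No other element of $\Xi$ gives the set $\M_\xi$, and no nonzero $b\in\mathbb R^d$ makes $(\partial_\theta\Psi)b$ parallel to $\Psi'$ at every $t\in[0,\eta]$.
\item[(R3)] Near $\xi$, the Jacobian $\partial_\xi s$ has constant rank, and fold values that coincide at $\xi$ continue to coincide.
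\end{itemize}
Under (R1) there are finitely many folds, and they continue to nearby parameters as $C^3$ functions.
Condition (R2) is identifiability of the curve, globally and to first order.
Condition (R3) can fail only on a nowhere dense set.
Self-intersections are allowed, and none of the conditions involves the noise or the latent law.

Let $\mathcal P$ be a class of models~\eqref{eq:model} of the following kind.
The parameter $\xi^\star$ ranges over a compact set of regular parameters, all open or all closed.
The variance $v^\star$ ranges over a compact subset of $(0,\infty)$, and $T$ has any density $g$ with $\kappa^{-1}\le g\le\kappa$ on $[0,\eta^\star]$.
The estimator will not use $\kappa$ or either compact set.

The folds cut the latent domain into arcs.
On arc $k$ the function $\psi_x$ is strictly monotone, with range $I_k(\xi)$ and inverse $\tau_k(x;\theta)$.
The corresponding \emph{branch} is $\mu_k(x;\theta)=\psi_y\{\tau_k(x;\theta);\theta\}$.
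The function
\[
f(x,z;\xi)=\prod_{j}\{x-s_j(\xi)\}^3\prod_{k:\,x\in I_k(\xi)}\{z-\mu_k(x;\theta)\}
\]
is a polynomial in $z$ and vanishes on $\M_\xi$.
Its first factor absorbs the singularities that arise when branches appear or disappear.

\begin{lemma}
\label{lem:geom}
The following hold for $\xi,\xi'$ in a neighborhood of a regular parameter.
\begin{itemize}
\item[(i)] For $x\in I_k(\xi)\cap I_k(\xi')$,
$|\mu_k(x;\theta)-\mu_k(x;\theta')|\le C\{\|\theta-\theta'\|+\sum_j|c_j(\xi)-c_j(\xi')|^{1/2}\}$.
\item[(ii)] If $g\le\kappa$, the density of $X$ is at most $C\kappa(1+\sum_j|x-c_j|^{-1/2})$.
\item[(iii)] The coefficients of $z\mapsto f(x,z;\xi)$ are $C^2$ functions of $(x,\xi)$.
\end{itemize}
\end{lemma}

For a polynomial $q$ and a standard normal variable $\zeta$, put
\[
(H_vq)(y)=\E\,q(y+\mathrm i\sqrt v\,\zeta)=\sum_{j\ge0}\frac{(-v/2)^j}{j!}\,q^{(2j)}(y).
\]
This operator inverts Gaussian smoothing: $\E(H_vq)(z+\sqrt v\,\zeta)=q(z)$.
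It is a standard correction in measurement error models \citep{Stef}, and \citet{KMV} use such a correction to fit quadrics.
With $\beta=(\xi,v)$, define the \emph{corrected moments}
\[
m_l(x,y;\beta)=\big(H_v[z^lf(x,z;\xi)]\big)(y),\qquad l=0,1,\ldots
\]
At $\beta^\star$ they belong to $\mathcal H=\{r\in L_2(P^\star):\E\{r(X,Y)\mid T\}=0\}$.
This is the usual space of estimating functions when a latent law is unspecified \citep{TM}.

Let $\mathcal L(\xi)=\{b=(b_\xi,b_v):\partial_\xi s(\xi)\,b_\xi=0\}$ be the space of directions that leave the landmarks fixed to first order.
Let the columns of $K(\xi)$ be an orthonormal basis of it.
For a direction $b$, with derivatives taken at the truth, put
\[
\nu_b=\partial_b\psi_y-\frac{\psi_y'}{\psi_x'}\,\partial_b\psi_x,
\qquad
\dot\ell_b=\E\Big\{\frac{\nu_b(T)\,\varepsilon}{v^\star}+\frac{b_v(\varepsilon^2-v^\star)}{2v^{\star2}}\ \Big|\ X,Y\Big\}.
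\]
Thus $\nu_b$ is the vertical velocity of the curve.
It is bounded for $b\in\mathcal L(\xi^\star)$, because then $\partial_b\psi_x(t_j)=\partial_bc_j=0$ at every fold.
Let $\dot\ell$ be the vector of the $\dot\ell_b$ along the columns of $K(\xi^\star)$, let $\tilde\ell$ be its projection onto $\mathcal H$, and set $\I=\E(\tilde\ell\tilde\ell^\top)$.

\begin{lemma}
\label{lem:mom}
For each model in $\mathcal P$, the following hold at $\beta^\star$.
\begin{itemize}
\item[(i)] The functions $x^jm_l$, $j,l\ge0$, span a dense subspace of $\mathcal H$.
\item[(ii)] For every direction $b$, $\E(\partial_bm_l\mid X)=-\E(m_l\dot\ell_b\mid X)$ almost surely.
\item[(iii)] If $\E(\partial_bm_l\mid X)=0$ almost surely for all $l$, then $b_\theta=0$ and $b_v=0$.
\end{itemize}
\end{lemma}

Lemma~\ref{lem:mom} says that the corrected moments approximate every unbiased estimating function and detect every change of shape or variance.
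Efficiency can therefore be reached without estimating the density $g$.

\subsection{A Landmark-Constrained Refinement}

Algorithm~\ref{alg} estimates the landmarks directly, matches the curve to them, and takes one Newton step in the remaining directions.
It uses $w_n=(\log n)^{-1/5}$, $N_n=\lceil(\log n)^{1/2}\rceil$, and the vector $m(\beta)$ with entries $x^jm_l(x,y;\beta)$, $0\le j,l\le N_n$.
If a step is undefined, the pilot is returned.
The output $\hat\xi$ is always within $2w_n$ of the minimizer of~\eqref{eq:pilot}, so it inherits the consistency in Theorem~\ref{thm:cons} even at irregular parameters.

\begin{algorithm}[ht]
\caption{Landmark-constrained estimator}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Pilot.} Compute $(\bar\xi,\bar v)$ from~\eqref{eq:pilot}.
If the family is periodic and $\bar\eta>\eta_{\max}-w_n$, reset $\bar\eta=\eta_{\max}$ and treat the curve as closed.

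\State \textbf{Folds.} For each $j$, among the inputs within $w_n$ of $c_j(\bar\xi)$, find three with the smallest range.
Let $\hat c_j$ be the middle one.

\State \textbf{Ends.} For each end value $\bar e$ of the pilot, orient the input axis so that the terminating arc lies to the right of $\bar e$.
Let $q(z)=\prod_k\{z-\mu_k(\bar e;\bar\theta)\}^2$, with the product over the other arcs whose range contains $\bar e$, and let $U_i=(H_{\bar v}q)(Y_i)$.
For each integer $1\le r\le1/w_n$, let $x_r$ minimize
\[
\textstyle\sum_iU_i\one\{\bar e-w_n\le X_i<x\}-nx/r\qquad\text{over }|x-\bar e|\le w_n .
\]
Estimate this end value by $\hat e=\min_r(x_r+r^4/n)$.

\State \textbf{First projection.} For given $\theta'$, let $\Pi(\theta')$ minimize
\begin{equation}
\label{eq:proj}
\textstyle n^{-2/5}\|\theta-\theta'\|+\sum_l|e_l(\xi)-\hat e_l|+\sum_j|c_j(\xi)-\hat c_j|^{1/2}
\end{equation}
over $\xi\in\Xi$ with $\|\xi-\bar\xi\|\le w_n$.
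Set $\tilde\xi=\Pi(\bar\theta)$ and $\tilde\beta=(\tilde\xi,\bar v)$.

\State \textbf{Newton step.} With $\tilde K=K(\tilde\xi)$, $\tilde A=-P_n\{\partial_\beta m(\tilde\beta)\}\tilde K$ and $\tilde W=\{P_nm(\tilde\beta)m(\tilde\beta)^\top+w_n\mathrm{Id}\}^{-1}$, set
\[
\beta^\circ=\tilde\beta+\tilde K(\tilde A^\top\tilde W\tilde A)^{-1}\tilde A^\top\tilde W\,P_nm(\tilde\beta).
\]

\State \textbf{Second projection.} Return $\hat\xi=\Pi(\theta^\circ)$ and $\hat v=v^\circ$.
\end{algorithmic}
\end{algorithm}

The fold step is a shortest-interval mode estimator \citep{Ven} that uses only three points.
The end step applies a cumulative sum \citep{Page} to a statistic that responds only to the terminating branch.
Its minimum over $r$ adapts to the unknown size of the jump, in the manner of \citet{Lep}.
The Newton step uses a growing set of moments \citep{Cham} with a ridge-regularized weight \citep{CF}.

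\begin{lemma}
\label{lem:pilot}
Uniformly over $\mathcal P$, the minimizer of~\eqref{eq:pilot} satisfies $\|\bar\theta-\theta^\star\|+|\bar v-v^\star|=O_p(n^{-1/3})$ and $\bar\eta-\eta^\star=o_p(w_n)$.
\end{lemma}

\begin{lemma}
\label{lem:land}
Uniformly over $\mathcal P$, $\hat c_j-c_j(\xi^\star)=O_p(n^{-2})$ and $\hat e_l-e_l(\xi^\star)=O_p(n^{-1})$.
\end{lemma}

The three rates are summarized by the loss
\[
\rho(\xi,\xi')=\|\xi-\xi'\|^2+\sum_l|e_l(\xi)-e_l(\xi')|+\sum_j|c_j(\xi)-c_j(\xi')|^{1/2}.
\]
It is defined for nearby parameters, whose landmarks correspond by continuation, and is taken to be infinite otherwise.
Locally, $\rho^{1/2}$ is a metric.

\begin{theorem}
\label{thm:rates}
(i) Uniformly over $\mathcal P$, $\rho(\hat\xi,\xi^\star)+(\hat v-v^\star)^2=O_p(n^{-1})$.
That is,
\[
\hat\beta-\beta^\star=O_p(n^{-1/2}),\qquad
e_l(\hat\xi)-e_l(\xi^\star)=O_p(n^{-1}),\qquad
c_j(\hat\xi)-c_j(\xi^\star)=O_p(n^{-2}).
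\]
(ii) For each model in $\mathcal P$, the matrix $\I$ is nonsingular and, with $K=K(\xi^\star)$,
\[
\sqrt n(\hat\beta-\beta^\star)=\frac1{\sqrt n}\sum_{i=1}^nK\I^{-1}\tilde\ell(X_i,Y_i)+o_p(1)\xrightarrow{d}\mathcal N(0,\Omega),\qquad\Omega=K\I^{-1}K^\top .
\]
Moreover, $\tilde K(\tilde A^\top\tilde W\tilde A)^{-1}\tilde K^\top\xrightarrow{p}\Omega$.
\end{theorem}

Theorem~\ref{thm:rates} holds at every fixed noise level and requires no continuity of $g$.
If the Jacobian of the fold values has rank $d$, it gives $\hat\theta-\theta^\star=O_p(n^{-2})$ for the entire shape parameter.
The next result shows that both the loss $\rho$ and the covariance $\Omega$ are sharp.

\begin{theorem}
\label{thm:lower}
(i) Fix $v>0$, and let $P_\xi$ be the law of $(X,Y)$ when $T$ is uniform on $[0,\eta]$.
Near a regular parameter, the squared Hellinger distance between $P_\xi$ and $P_{\xi'}$ is at most $C\rho(\xi,\xi')$.
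Consequently, for every small neighborhood $\mathcal U$ of that parameter and every $L>0$,
\[
\liminf_{n\to\infty}\ \inf_{\check\xi}\ \sup_{\xi\in\mathcal U}\ P_\xi^{\otimes n}\{n\rho(\check\xi,\xi)\ge L\}>0,
\]
where the infimum is over all estimators.

(ii) Suppose that the landmarks are known and that $g$ is unknown but bounded away from zero and infinity.
At each model in $\mathcal P$, the efficient influence function for $\beta$ is $K\I^{-1}\tilde\ell$.
Hence the limit law of every regular estimator is a convolution of $\mathcal N(0,\Omega)$ with another law.
\end{theorem}

Thus two nearby curves can be told apart reliably, whatever the latent density, exactly when $n\rho\to\infty$.
Each rate is also sharp separately.
Moving $\theta$ by $n^{-2}\nabla c_j$ shows this for a fold value with nonzero gradient, and moving $\eta$ by $n^{-1}$ shows it for $e_1$.
Moving by $n^{-1/2}$ along a level set of $s$ shows it for the remaining directions.

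\begin{example}[Spiral modeling]
\label{ex:spiral}
Let $\Psi(t;\alpha)=\alpha t(\cos t,\sin t)$, with $\alpha$ in a compact subinterval of $(0,\infty)$, $\eta^\star=6\pi+\pi/4$, and the truth interior to $\Xi$.
The curve is simple and immersed.
Its point at radius $r$ has polar angle $r/\alpha$, so the set determines $\alpha$ and $\eta$, and $|\det(\Psi',\partial_\alpha\Psi)|=\alpha t^2$.
The folds solve $t\tan t=1$, where $\psi_x''=-\alpha(2+t^2)\sin t\ne0$, and their values $\pm\alpha t^2/\sqrt{1+t^2}$ are distinct and nonzero.
The end value $e_1\approx13.88\alpha$ lies between the consecutive fold values near $12.61\alpha$ and $18.88\alpha$.
The landmark Jacobian has rank two, so the parameter is regular.
Therefore $\hat\alpha-\alpha^\star=O_p(n^{-2})$ and $\hat\eta-\eta^\star=O_p(n^{-1})$, and both rates are optimal.
\end{example}

\section{Manifold Prediction}
\label{sec:pred}

Predictions are obtained by slicing the fitted curve, as in \citet{LL}.
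This section transfers the rates of Theorem~\ref{thm:rates} to the slices.

\subsection{Manifold Sliced Prediction}

Write $\mathcal F_\xi(x)=\{z:(x,z)\in\M_\xi\}$, and set $d_H(\varnothing,\varnothing)=0$.
Let $E_n$ be the union over $j$ of the closed intervals with endpoints $s_j(\hat\xi)$ and $s_j(\xi^\star)$.
Only at these inputs can the fitted and true curves disagree about which branches are present.

\begin{theorem}
\label{thm:pred}
(i) Uniformly over $\mathcal P$, both the length of $E_n$ and its probability under the input distribution are $O_p(n^{-1})$, and
\[
\sup_{x\notin E_n}d_H\{\mathcal F_{\hat\xi}(x),\mathcal F_{\xi^\star}(x)\}=O_p(n^{-1/2}).
\]
At a model where $\partial_\xi s(\xi^\star)$ has full column rank, this supremum is $O_p(n^{-1})$.

(ii) Fix a model in $\mathcal P$ and an input $x_0$ that has a nonempty slice and is not a landmark.
If $G$ is the $\theta$-component of a $\mathcal N(0,\Omega)$ vector, then
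\[
\sqrt n\,d_H\{\mathcal F_{\hat\xi}(x_0),\mathcal F_{\xi^\star}(x_0)\}\xrightarrow{d}\max_{k:\,x_0\in I_k(\xi^\star)}|\nabla_\theta\mu_k(x_0;\theta^\star)^\top G| .
\]
\end{theorem}

The uniform bound depends on the fast rate at folds.
A branch behaves like the square root of the distance to its fold value, so an error of $n^{-1/2}$ in that value would move nearby predictions by order $n^{-1/4}$.

\subsection{Manifold Sliced Inverse Prediction}

The inverse slice is $\mathcal G_\xi(y)=\{x:(x,y)\in\M_\xi\}$.
At a fixed output level it is as accurate as the shape estimate.

\begin{corollary}
\label{cor:inv}
Fix a model in $\mathcal P$.
Suppose that $\psi_y(t;\theta^\star)=y_0$ has a solution, and that every solution is simple and is not an end of an open curve.
Then $d_H\{\mathcal G_{\hat\xi}(y_0),\mathcal G_{\xi^\star}(y_0)\}\le C\|\hat\theta-\theta^\star\|$ with probability tending to one.
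In particular, this distance is $O_p(n^{-1/2})$.
\end{corollary}

\begin{example}[Spiral prediction]
For the spiral of Example~\ref{ex:spiral}, forward predictions have error $O_p(n^{-1})$ uniformly outside $E_n$.
Inverse predictions at the levels covered by Corollary~\ref{cor:inv} have error $O_p(n^{-2})$.
\end{example}

\section{Case Studies}
\label{sec:cases}

This section verifies regularity for the other three curves of \citet{LL}.
Their search boxes are used, enlarged slightly where needed to make $\theta^\star$ interior.
For the two periodic families $\eta\in[\pi,2\pi]$, since larger values give no new curves.
The conclusions hold for every noise variance and every latent density bounded away from zero and infinity.

\subsection{Hysteresis Loop}

The curve~\eqref{eq:hyst} is simple and closed, because $\psi_y(t)=\psi_y(-t)$ forces $\sin t\sin\theta_3=0$.
Its folds $0$ and $\pi$ have $\psi_x''\ne0$, $\psi_y'\ne0$ and values $\pm\theta_1$.
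This gives (R1) and (R3).
For (R2), the input range determines $\theta_1$, and two outputs above every interior input force $\eta=2\pi$.
The highest point $(\theta_1\cos\theta_3,\theta_2\tanh1)$ then determines $\theta_2$ and $\theta_3$.

If $(\partial_\theta\Psi)b$ is everywhere tangent, the folds give $b_1=0$, and then
\[
b_2\tanh(\cos u)+b_3\theta_2\operatorname{sech}^2(\cos u)\sin u=0\quad\text{for all }u .
\]
Taking even and odd parts gives $b=0$.
Thus $\theta_1$ is estimated at rate $n^{-2}$, and $(\theta_2,\theta_3,v)$ efficiently at rate $n^{-1/2}$, in a model where RPO is inconsistent.

\subsection{Prolate Trochoid}

Here $\Psi=(\theta_1t-\theta_2\sin t,\ \theta_1-\theta_2\cos t)$, with $\theta^\star=(1,3)$, $\eta^\star=6\pi$ and $\eta_{\min}=2\pi$.
Put $t_0=\arccos(\theta_1/\theta_2)$ and $h=\theta_2\sin t_0-\theta_1t_0$, so that $h\approx1.597$ at the truth.
The six folds $2\pi k\pm t_0$ have $\psi_x''=\psi_y'\ne0$.
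Their values $2\pi k\theta_1\mp h$ differ from each other and from the end values $0$ and $6\pi$.
Multiple points solve one of finitely many equations $\theta_1t-\theta_2\sin t=\pi k\theta_1$, so they are finite in number.
The ends are not among them, since the lowest output occurs only at $t=2\pi k$.

The output range determines $\theta$, and the set then determines $\eta$.
Because $\partial h/\partial\theta_2=\sin t_0\ne0$, the fold values have a Jacobian of rank two, which gives the rest of (R2) and (R3).
Both shape parameters are estimated at rate $n^{-2}$, and $\eta$ at rate $n^{-1}$.

\subsection{Lissajous Curve}

Here $\Psi=(\theta_1\cos3t,\ \theta_2\sin4t)$ and $\eta^\star=2\pi$.
The six folds $k\pi/3$ have $\psi_x''\ne0$ and $\psi_y'\ne0$.
Their values are $\pm\theta_1$ for every $\theta$, as (R3) permits.
Equal inputs require $t'=\pm t+2\pi k/3$, and $\sin4t'-\sin4t$ vanishes identically only when $t'=t$ on the circle.
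So there are finitely many multiple points, and substitution shows that $\Psi(0;\theta)$ is not one of them.

The bounding rectangle determines $\theta$, and the set then determines $\eta$.
An everywhere tangent direction has $b_1=0$ by the folds, and hence $b_2=0$.
Thus $\theta_1$ is estimated at rate $n^{-2}$, and $(\theta_2,v)$ efficiently at rate $n^{-1/2}$.

\section{Conclusion}
\label{sec:concl}

In parametric manifold regression, consistent estimation is possible exactly when the curve determines the parameter.
For regular curves the local difficulty is described by the single loss $\rho$, and one estimator attains it together with the efficiency bound.
Relative to a known uniform latent law, an unknown latent density leaves all three rates unchanged.

The rate results use exact inputs, Gaussian noise, independent sampling and two-sided bounds on the latent density.
They are asymptotic: the tuning sequences were chosen for the proofs, and neither finite-sample performance nor the computation of the pilot is studied here.
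The optimal constants at the two fast scales, degenerate folds, and manifolds of higher dimension are left open.

\appendix

\section{Supplementary Material}

Below, $c$ and $C$ denote positive constants that may change from line to line, and ``w.h.p.'' means with probability tending to one.

\subsection{Proof of Proposition~\ref{prop:rpo}}

\begin{proof}
Let $\mu$ and $\delta$ be the midpoint and half the gap of the two branches at $X$, so that $\delta>0$ almost surely.
Given $X$, the variable $Y-\mu$ is an equal mixture of $\mathcal N(\pm\delta,v^\star)$ and is symmetric.
The expected loss at $((2,3a,0.5),2\pi)$ is $R(a)=\E(|Y-a\mu|-a\delta)^2>0$.
The integrand is locally Lipschitz in $a$ with an integrable constant, so
\[
R'(1)=-2\E\big[(|Y-\mu|-\delta)\{\mu\operatorname{sgn}(Y-\mu)+\delta\}\big]
=-2\E\{\delta(|\delta+\varepsilon|-\delta)\}<0 .
\]
Fix $a>1$ such that the corresponding point is in the search set and $R(a)<R(1)$.

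Periodicity gives $\Delta_{\theta,\eta}\ge\Delta_{\theta,2\pi}$ for all $\eta$.
The function $\Delta_{\theta,2\pi}(x,y)$ is lower semicontinuous in $(\theta,x,y)$, since a limit of roots in $[0,2\pi]$ is a root.
Hence $\underline\Delta_\epsilon=\inf_{\|\theta-\theta^\star\|\le\epsilon}\Delta_{\theta,2\pi}$ is measurable and increases to $\Delta_{\theta^\star,2\pi}$ as $\epsilon\downarrow0$.
By monotone convergence, $\E\underline\Delta_\epsilon>R(a)$ for some $\epsilon>0$.

The empirical loss is at least $P_n\underline\Delta_\epsilon$ whenever $\|\theta-\theta^\star\|\le\epsilon$.
Almost surely this lower bound tends to $\E\underline\Delta_\epsilon$, while the empirical loss at the comparison point tends to $R(a)$.
The penalty is uniformly $O(1/n)$, so the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}

\begin{proof}
We first record four facts.

\emph{Test functions.}
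For laws with inputs in $[1-B,B-1]$ and $a\in C^1[-B,B]$,
\begin{equation}
\label{eq:test}
|(P-P')\{a(x)y^k\}|\le C\,k!\,\|a\|_{C^1}D(P,P').
\end{equation}
Indeed, change $a$ linearly on $[B-1,B]$ so that $a(B)=0$, write $a(x)=-\int_{-B}^Ba'(u)\one\{x\le u\}\,du$, and apply the Cauchy--Schwarz inequality.

\emph{Sampling error.}
Let $\epsilon_n=D(P_n,P^\star)$, and note that $|y|^k/k!\le2^{-k}e^{2|y|}$.
The Marcinkiewicz--Zygmund inequality gives $\|(P_n-P^\star)h\|_{L_8}\le Cn^{-1/2}\|h\|_{L_8}$.
By Minkowski's inequality, $\|\epsilon_n^2\|_{L_4}\le Cn^{-1}\sum_k4^{-k}$.
So $\E\epsilon_n^8\le Cn^{-4}$, uniformly for bounded $v^\star$.
Thus $\epsilon_n=O_p(n^{-1/2})$, and $n^{1/3}\epsilon_n\to0$ almost surely by the Borel--Cantelli lemma.

\emph{Continuity and injectivity.}
If $Q_n\to Q$ weakly and $v_n\to v$, then $P_{Q_n,v_n}(y^k\one\{x\le u\})\to P_{Q,v}(y^k\one\{x\le u\})$ for all $k$ and all but countably many $u$.
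Dominated convergence gives $D(P_{Q_n,v_n},P_{Q,v})\to0$.
The pairs $(\xi,Q)$ with $Q$ carried by $\M_\xi$ form a compact set, and \eqref{eq:test} with $k=2$ bounds $v$ on sublevel sets of~\eqref{eq:pilot}.
Hence the pilot exists.

Suppose that $D(P_{Q,v},P_{Q',v'})=0$.
Finite measures with exponential moments are determined by their moments.
The two laws therefore agree on $\{x\le u,\ y\in S\}$ for all Borel sets $S$ and almost all $u$, so they are equal.
If $v'>v$, characteristic functions give $Q=P_{Q',v'-v}$, which contradicts compact support.
By symmetry $v=v'$, and then $Q=Q'$.

\emph{The penalty.}
We have $|V(\xi)-V(\xi')|\le4B^2d_H(\M_\xi,\M_{\xi'})$.
Moreover,
\begin{equation}
\label{eq:V}
\M_\xi\subset\M_{\xi'}\ \Longrightarrow\ V(\xi')-V(\xi)\ge\pi\delta^3/32,\qquad\delta=\min\{1,d_H(\M_\xi,\M_{\xi'})\}.
\end{equation}
To see this, take $p\in\M_{\xi'}$ at distance at least $\delta$ from $\M_\xi$.
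On the disc of radius $\delta/4$ about $p$, the two distance functions differ by at least $\delta/2$.

Now let $\bar P=P_{\bar Q,\bar v}$.
Comparing the criterion at the pilot and at the truth gives
\begin{equation}
\label{eq:basic}
D(\bar P,P^\star)\le2\epsilon_n+Cn^{-1/3},\qquad V(\bar\xi)\le V(\xi^\star)+n^{1/3}\epsilon_n .
\end{equation}
Almost surely, $\bar v$ is bounded and every limit point $(\xi,Q,v)$ of the pilot has $Q=Q^\star$, $v=v^\star$ and $V(\xi)\le V(\xi^\star)$.
The support of $Q^\star$ is $\M_{\xi^\star}$, so $\M_\xi\supset\M_{\xi^\star}$, and \eqref{eq:V} forces equality.
This proves (i).

For (ii), let $J(t')=\min\{t\in[0,\eta]:\Psi(t;\theta)=\Psi(t';\theta')\}$, and define $J'$ symmetrically.
Both maps are lower semicontinuous and hence measurable.
Let $U$ and $U'$ be the uniform laws on $[0,\eta]$ and $[0,\eta']$.
The latent laws $(U+U'\circ J^{-1})/2$ and $(U'+U\circ J'^{-1})/2$ have full supports and induce the same law on the curve.
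\end{proof}

\subsection{Proof of Lemma~\ref{lem:geom}}

\begin{proof}
Near a fold $t_j=t_j(\theta)$, Taylor's formula gives $\psi_x(t;\theta)-c_j=\pm U(t;\theta)^2$, where
\[
U(t;\theta)=(t-t_j)\Big|\int_0^1(1-u)\,\psi_x''\{t_j+u(t-t_j);\theta\}\,du\Big|^{1/2}.
\]
The function $U$ is $C^2$, and $\partial_tU>0$ near the fold.
Inverting it shows that, on either adjacent arc and for $x$ near $c_j$,
\begin{equation}
\label{eq:morse}
\tau_k(x;\theta)=\chi_k(|x-c_j|^{1/2};\theta),\qquad\chi_k\in C^2,\qquad c\le|\partial_1\chi_k|\le C .
\end{equation}
Away from the folds of arc $k$, the implicit function theorem makes $\tau_k$ a $C^4$ function of $(x,\theta)$ with $c\le|\partial_x\tau_k|\le C$.
It extends smoothly across an end value.
Part (i) follows from these representations and $|\sqrt a-\sqrt b|\le|a-b|^{1/2}$.
Part (ii) follows because arc $k$ contributes $g(\tau_k)|\partial_x\tau_k|$ to the density of $X$.

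For (iii), let $r=\min_j|x-s_j(\xi)|$, a Lipschitz function of $(x,\xi)$.
Where $r>0$, the set of branches is locally constant and the coefficients are $C^2$.
For $i\le2$ and bounded $x$, derivatives of order $i$ of each $\mu_k$ are $O(r^{-i})$ by~\eqref{eq:morse}, and those of $\prod_j(x-s_j)^3$ are $O(r^{3-i})$.
Hence derivatives of order $i$ of each coefficient are $O(r^{3-i})$.
The coefficients vanish on $\{r=0\}$, so they are $C^2$ across this set, with zero derivatives on it.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mom}}

\begin{proof}
Write $v=v^\star$.
For almost every input $x$, the point $x$ is not a landmark and the branches $\mu_k$ above it are distinct.
The conditional density of $Y$ is then $p_x=\sum_k\pi_k\phi_k$, where all $\pi_k>0$ and $\phi_k$ is the $\mathcal N(\mu_k,v)$ density.
For such $x$ and $r\in L_2(p_x)$, we claim that
\begin{equation}
\label{eq:ann}
\int r\,m_l\,p_x\,dy=0\ \text{ for all }l\quad\Longrightarrow\quad rp_x=\sum_ka_k\phi_k\ \text{ for some constants }a_k .
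\end{equation}
The linear functional $q\mapsto\int(H_vq)\,rp_x\,dy$ vanishes on polynomial multiples of $\prod_k(z-\mu_k)$.
By Lagrange interpolation it equals $\sum_ka_kq(\mu_k)=\int(H_vq)\sum_ka_k\phi_k\,dy$ for some $a_k$.
Since $H_v$ is a bijection on polynomials, all moments of $rp_x-\sum_ka_k\phi_k$ vanish.
This function has finite exponential moments by the Cauchy--Schwarz inequality, so it is zero.
This proves~\eqref{eq:ann}.

For (i), let $r\in\mathcal H$ be orthogonal to every $x^jm_l$.
As $X$ is bounded, $\E(rm_l\mid X)=0$ almost surely, so \eqref{eq:ann} applies for almost every $x$.
Membership in $\mathcal H$ gives $\int r\phi_k\,dy=0$ for every $k$.
Therefore $\int r^2p_x\,dy=\sum_ka_k\int r\phi_k\,dy=0$, and $r=0$.

For (ii), keep $x$ fixed.
For all $\beta$ near $\beta^\star$, the function $m_l(x,\cdot;\beta)$ has mean zero under $\mathcal N\{\mu_k(x;\theta),v\}$.
Differentiate this identity in direction $b$, multiply by $\pi_k$, and sum over $k$.
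The result is (ii), because
\[
\dot\ell_b\,p_x=\sum_k\pi_k\,\partial_b\phi_k=\sum_k\pi_k\big\{-\nu_b(\tau_k)\,\partial_y\phi_k+\tfrac12b_v\,\partial_y^2\phi_k\big\}.
\]
For fixed $x$, $\dot\ell_b$ grows at most quadratically in $y$, so it lies in $L_2(p_x)$ for every $b$.

Under the hypothesis of (iii), part (ii) and~\eqref{eq:ann} place the last display in the span of the $\phi_k$.
The functions $\phi_k,\partial_y\phi_k,\partial_y^2\phi_k$ are linearly independent, as their Fourier transforms show.
Hence $b_v=0$ and $\nu_b=0$ almost everywhere.
By continuity $(\partial_\theta\Psi)b_\theta$ is everywhere parallel to $\Psi'$, and (R2) gives $b_\theta=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pilot}}

To prove a statement uniformly over $\mathcal P$, it suffices to prove it along a subsequence of any sequence of models in $\mathcal P$.
In all uniform statements we therefore let the true model depend on $n$.
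We may assume that $(\xi^\star,v^\star)\to(\xi_0,v_0)$ and that the law of $T$ converges weakly.
The limit is again a model in $\mathcal P$, with data law $P_0$.
Expectations of continuous functions with polynomial growth in $y$ converge to those under $P_0$.

We also use the following bound.
If $q$ has degree $O(N_n)$ and coefficients bounded by $C^{N_n}$, then for bounded $v$ the coefficients of $H_vq$ and of its first two $v$-derivatives are at most
\begin{equation}
\label{eq:growth}
\exp(CN_n\log N_n)=n^{o(1)} .
\end{equation}
The same bound holds for $k!$ and $\E(1+|Y|)^k$ when $k=O(N_n)$.

\begin{proof}
By~\eqref{eq:basic}, $D(\bar P,P^\star)=O_p(n^{-1/3})$ and $V(\bar\xi)\le V(\xi^\star)+O_p(n^{-1/6})$.
The limit point argument of Theorem~\ref{thm:cons}, together with (R2), gives $(\bar\xi,\bar v)\to(\xi_0,v_0)$ in probability.

\emph{Shape and variance.}
Consider the functions $a(x)\,m_l(x,y;\theta,\eta_0,v)$, where $a$ is smooth and vanishes near the landmarks of $\xi_0$.
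By Lemma~\ref{lem:mom}(iii), the $P_0$-means of their gradients in $(\theta,v)$ at $(\theta_0,v_0)$ span $\mathbb R^{d+1}$.
Choose $d+1$ of them that give a basis, and collect them in a vector $h(\theta,v)$.

For $(\theta,\eta)\in\Xi$ near $(\theta_0,\eta_0)$, every point of $\M_{\theta,\eta}$ above the support of a chosen $a$ lies on $\M_{\theta,\eta_0}$.
Hence $P^\star h(\theta^\star,v^\star)=0$ for large $n$, and $\bar Ph(\bar\theta,\bar v)=0$ w.h.p.
On shrinking neighborhoods of $(\theta_0,v_0)$, the Jacobian of $(\theta,v)\mapsto P^\star h(\theta,v)$ converges uniformly to an invertible matrix.
By~\eqref{eq:test} and Lemma~\ref{lem:geom}(iii), w.h.p.
\[
\|\bar\theta-\theta^\star\|+|\bar v-v^\star|\le C\|P^\star h(\bar\theta,\bar v)\|=C\|(P^\star-\bar P)h(\bar\theta,\bar v)\|\le CD(\bar P,P^\star).
\]
This proves the first assertion.

\emph{Coverage.}
Let $p_0\in\M_{\xi^\star}$ maximize the distance to $\M_{\bar\xi}$, and call that distance $\delta$.
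Put $q(p)=\{1-\|p-p_0\|^2/(8B^2)\}^{N_n}$, which is nonnegative on $[-B,B]^2$.
Then $\bar Qq\le\exp\{-N_n\delta^2/(8B^2)\}$.
Also $Q^\star q\ge cN_n^{-1/2}$, because $q\ge c$ on the image of a latent interval of length $N_n^{-1/2}$ and $g\ge\kappa^{-1}$.
With $H_v$ acting on the second coordinate, \eqref{eq:test} and~\eqref{eq:growth} give
\[
\bar Qq-Q^\star q=(\bar P-P^\star)H_{\bar v}q+P^\star(H_{\bar v}q-H_{v^\star}q)=O_p(n^{-1/4}),
\]
uniformly in $p_0$.
Hence $\delta^2\le C(\log N_n)/N_n=o(w_n^2)$ w.h.p.

\emph{Domain volume.}
For $\theta$ near $\theta_0$ and $\eta<\eta'\le\eta_{\max}$ near $\eta_0$,
\begin{equation}
\label{eq:gap}
\dist\big[\Psi\{(\eta+\eta')/2;\theta\},\ \M_{\theta,\eta}\big]\ge c(\eta'-\eta).
\end{equation}
Indeed, by (R1), $\Psi$ is bi-Lipschitz near the latent point $\eta_0$ (on the circle in the closed case), and the rest of the curve stays away from $\Psi(\eta_0;\theta_0)$.
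Replacing $\bar\theta$ by $\theta^\star$ moves the fitted curve by $O_p(n^{-1/3})$.
So \eqref{eq:gap} gives $c(\eta^\star-\bar\eta)_+\le\delta+O_p(n^{-1/3})=o_p(w_n)$.
In the other direction, \eqref{eq:gap} and~\eqref{eq:V} give
\[
c(\bar\eta-\eta^\star)_+^3\le\{V(\theta^\star,\bar\eta)-V(\xi^\star)\}_+=O_p(n^{-1/6}).\qedhere
\]
\end{proof}

It follows that, w.h.p., Step~1 of Algorithm~\ref{alg} decides correctly whether the curve is closed.
Also w.h.p., the search ball in~\eqref{eq:proj} contains $\xi^\star$ and lies in the neighborhood of $\xi_0$ given by Lemma~\ref{lem:geom}.

\subsection{Proof of Lemma~\ref{lem:land}}

\begin{proof}
\emph{Folds.}
Write $c^\star=c_j(\xi^\star)$.
By Lemma~\ref{lem:pilot}, w.h.p.\ the search window contains $[c^\star-w_n/2,c^\star+w_n/2]$ and lies within $2w_n$ of $c^\star$.
By (R3), fold values different from $c^\star$ stay a fixed distance from it.
So the density of $X$ is at most $C|x-c^\star|^{-1/2}$ on a fixed neighborhood of $c^\star$.

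Fix $a>0$.
For large $n$, \eqref{eq:morse} and $g\ge\kappa^{-1}$ give $\Pr(|X-c^\star|\le an^{-2})\ge c\sqrt a/n$.
Hence the limiting probability that fewer than three inputs lie within $an^{-2}$ of $c^\star$ tends to zero as $a\to\infty$.
If three do, the selected triple has range at most $2an^{-2}$.

Suppose in addition that $|\hat c_j-c^\star|>Ln^{-2}$, where $L\ge4a$.
Then some input at a distance $u\in(Ln^{-2},2w_n]$ from $c^\star$ has two other inputs within $2an^{-2}$ of it.
Since $2an^{-2}\le u/2$, the expected number of such triples is at most
\[
Cn^3\int_{Ln^{-2}}^\infty u^{-1/2}\big(an^{-2}u^{-1/2}\big)^2du\le Ca^2L^{-1/2}.
\]
Choosing $a$ large and then $L$ large proves the first assertion.

\emph{A maximal inequality.}
Let $(X_i,G_i)$ be independent copies of $(X,G)$.
Let $J_u$, $0<u\le u_0$, be increasing intervals with $\E(G^2\one\{X\in J_u\})\le Cu$, and let $S(u)$ be the centered sum of the $G_i\one\{X_i\in J_u\}$.
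Symmetrization, followed by Doob's $L_2$ inequality given the data, yields $\E\sup_{u'\le u}S(u')^2\le16Cnu$.
Applying Markov's inequality on the ranges $2^kL\le nu<2^{k+1}L$ and summing over $k\ge0$ gives
\begin{equation}
\label{eq:max}
\Pr\{|S(u)|\ge\gamma nu\ \text{for some }u\in[L/n,u_0]\}\le C'/(\gamma^2L).
\end{equation}

\emph{Ends.}
Let $e$ be the true end value.
Define $q^\star$ and $U_i^\star=(H_{v^\star}q^\star)(Y_i)$ as in Step~3, using the true parameters.
By (R1), each other arc either contains $e$ in the interior of its range or has its range bounded away from $e$.
So the roots of $q$ depend smoothly on $\bar\xi$.
By Lemma~\ref{lem:pilot} there are constants $\delta_n=o(w_n)$ such that w.h.p.
\[
U_i^-\le U_i\le U_i^+\ \text{ for all }i,\qquad U_i^\pm=U_i^\star\pm\delta_n(1+|Y_i|)^{\deg q},
\]
and the search window contains $e$ and lies within $2w_n$ of it.
We work on this event.

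We have $\E(U^\star\mid T)=q^\star(Z)\ge0$, where $Z=\psi_y(T;\theta^\star)$.
For inputs within $2w_n$ of $e$, this is at most $Cw_n^2$ on the other arcs.
It is at least $c$ on the terminating arc, because the end is not a multiple point.
Near $e$ the density of $X$ is bounded, and the contribution of the terminating arc is bounded below to the right of $e$.
Hence there is $c_0>0$ such that, for large $n$, $0<u\le2w_n$ and $r\le1/w_n$,
\[
\E(U^+\one\{e-u\le X<e\})\le\frac{u}{2r},\qquad
\E(U^-\one\{e\le X<e+u\})\ge c_0u .
\]
The corresponding second moments are at most $Cu$.

If $x_r=e-u<e$, comparison with $x=e$ gives $\sum_iU_i\one\{e-u\le X_i<e\}\ge nu/r$.
The centered sum of the $U_i^+$ over this interval is then at least $nu/(2r)$.
By~\eqref{eq:max} and a union bound,
\[
\Pr(\hat e<e-L/n)\le\sum_{r\ge1}\frac{Cr^2}{r^4+L}+o(1),
\]
and the series tends to zero as $L\to\infty$.

Finally, fix an integer $r_0\ge2/c_0$, which is at most $1/w_n$ for large $n$.
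If $x_{r_0}=e+u>e$, then $\sum_iU_i\one\{e\le X_i<e+u\}\le c_0nu/2$.
The centered sum of the $U_i^-$ is then at most $-c_0nu/2$.
By~\eqref{eq:max}, $\Pr\{\hat e>e+(L+r_0^4)/n\}\le C/L+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

\begin{proof}
Write $\Ot(a_n)$ for a quantity that is $O_p(n^\epsilon a_n)$ for every $\epsilon>0$.
By (R3), $K(\xi)$ can be chosen $C^1$ near $\xi_0$, and the estimator does not depend on this choice.
With $K=K(\xi^\star)$ and $m=m(\beta^\star)$, define
\[
A=-P^\star(\partial_\beta m)K,\quad\Sigma=P^\star mm^\top,\quad W=(\Sigma+w_n\mathrm{Id})^{-1},\quad\I_n=A^\top WA,\quad\ell_n=A^\top Wm .
\]
In the open case $\partial_\eta e_1\ne0$, so near $\xi_0$
\begin{equation}
\label{eq:eta}
|\eta-\eta'|\le C\{\|\theta-\theta'\|+|e_1(\xi)-e_1(\xi')|\}.
\end{equation}

\emph{Step 1: the information is bounded below.}
Suppose that $b\in\mathcal L(\xi_0)$ has $P_0(x^j\partial_bm_l)=0$ at $(\xi_0,v_0)$ for all $j,l$.
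Since $X$ is bounded, Lemma~\ref{lem:mom}(iii) gives $b_\theta=0$ and $b_v=0$.
In the open case, $\partial_be_1=0$ then gives $b_\eta=0$.
By finite dimensionality, a fixed finite set of pairs $(j,l)$ already forces $b=0$.
For large $n$, the corresponding rows of $A$ have smallest singular value at least $c$, and the corresponding block of $\Sigma$ is bounded.
Restricting $a$ to these coordinates in
\[
u^\top\I_nu=\max_a\{2a^\top Au-a^\top(\Sigma+w_n\mathrm{Id})a\}
\]
shows that $\I_n\succeq c\,\mathrm{Id}$.
Also $P^\star\ell_n=0$ and $P^\star\ell_n\ell_n^\top=A^\top W\Sigma WA\preceq\I_n$.
Therefore
\begin{equation}
\label{eq:bn}
b_n:=K\I_n^{-1}P_n\ell_n=O_p(n^{-1/2}).
\end{equation}

\emph{Step 2: the first projection.}
By Lemmas~\ref{lem:pilot} and~\ref{lem:land}, criterion~\eqref{eq:proj} with $\theta'=\bar\theta$ is $O_p(n^{-11/15})$ at $\xi^\star$, and hence at $\tilde\xi$.
With~\eqref{eq:eta}, this gives $\tilde\beta-\beta^\star=O_p(n^{-1/3})$ and $s(\tilde\xi)-s(\xi^\star)=O_p(n^{-11/15})$.
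Taylor's formula yields $\partial_\xi s(\tilde\xi)(\tilde\xi-\xi^\star)=O_p(n^{-2/3})$.
By (R3), the nonzero singular values of $\partial_\xi s$ are bounded below near $\xi_0$.
Thus, for some random vector $a_n$,
\begin{equation}
\label{eq:tan}
\tilde\beta-\beta^\star=\tilde Ka_n+O_p(n^{-2/3}).
\end{equation}

\emph{Step 3: the Newton step.}
By Lemma~\ref{lem:geom}(iii) and~\eqref{eq:growth}, the vector $m(\beta)$ and its first two derivatives have an envelope near $(\xi_0,v_0)$ whose fourth moment is $n^{o(1)}$.
By Chebyshev's inequality, the empirical means of $m$, $\partial_\beta m$ and $mm^\top$ at $\beta^\star$ differ from their expectations by $\Ot(n^{-1/2})$.
Evaluating them at $\tilde\beta$ changes them by $\Ot(n^{-1/3})$.
Since $\|W\|,\|\tilde W\|\le1/w_n$, both $\tilde A-A$ and $\tilde W-W$ are $\Ot(n^{-1/3})$.
By Step~1,
\begin{equation}
\label{eq:Gamma}
\begin{aligned}
\tilde A^\top\tilde W\tilde A&=\I_n+\Ot(n^{-1/3}),\\
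\tilde\Gamma:=(\tilde A^\top\tilde W\tilde A)^{-1}\tilde A^\top\tilde W&=\I_n^{-1}A^\top W+\Ot(n^{-1/3}).
\end{aligned}
\end{equation}
Taylor's formula and~\eqref{eq:tan} give $P_nm(\tilde\beta)=P_nm-\tilde Aa_n+\Ot(n^{-2/3})$.
As $\tilde\Gamma\tilde A=\mathrm{Id}$, the term $\tilde Ka_n$ cancels in the update.
Using $P_nm=\Ot(n^{-1/2})$, we obtain
\[
\beta^\circ-\beta^\star=\tilde K\tilde\Gamma P_nm+\Ot(n^{-2/3})=b_n+\Ot(n^{-2/3}).
\]

\emph{Step 4: the second projection.}
By the constant rank theorem, there is a $C^2$ chart $\Phi$ near $\xi_0$ in which the level sets of $s$ are parallel affine subspaces.
Let $b_{n,\xi}$ be the $\xi$-component of $b_n$, and put
\[
\xi'=\Phi^{-1}\{\Phi(\xi^\star)+\partial_\xi\Phi(\xi^\star)\,b_{n,\xi}\}.
\]
Since $b_n\in\mathcal L(\xi^\star)$, we have $s(\xi')=s(\xi^\star)$.
Also $\xi'=\xi^\star+b_{n,\xi}+O_p(n^{-1})$, so $\xi'$ lies in the search ball w.h.p.\ and differs from $\xi^\circ$ by $\Ot(n^{-2/3})$.

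By Lemma~\ref{lem:land}, the criterion defining $\Pi(\theta^\circ)$ is $O_p(n^{-1})$ at $\xi'$, and hence at $\hat\xi$.
Its last two terms, with Lemma~\ref{lem:land}, give the stated rates for $e_l(\hat\xi)$ and $c_j(\hat\xi)$.
Its first term gives $\hat\theta-\theta^\circ=O_p(n^{-3/5})$.
Applying~\eqref{eq:eta} to $\hat\xi$ and $\xi'$, we conclude that
\begin{equation}
\label{eq:lin}
\hat\beta-\beta^\star=b_n+O_p(n^{-3/5}).
\end{equation}
Together with~\eqref{eq:bn}, this proves (i).

\emph{Step 5: the limit.}
Now fix the model.
By Lemma~\ref{lem:mom}(ii), and because the entries of $m$ lie in $\mathcal H$, we have $A=P^\star m\dot\ell^\top=P^\star m\tilde\ell^\top$.
Hence the $i$th column of $WA$ minimizes
\[
P^\star(\tilde\ell_i-a^\top m)^2+w_n\|a\|^2 .
\]
Any fixed finite linear combination of the $x^jm_l$ is eventually a competitor, and its penalty tends to zero.
By Lemma~\ref{lem:mom}(i) the minimum tends to zero, so $\ell_n\to\tilde\ell$ in $L_2(P^\star)$.
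Therefore $\I_n=P^\star\ell_n\tilde\ell^\top\to\I$, which is nonsingular by Step~1, and $\sqrt nP_n(\ell_n-\tilde\ell)=o_p(1)$.
Part (ii) follows from~\eqref{eq:lin}, the central limit theorem and~\eqref{eq:Gamma}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(i) Revealing the arc that contains $T$ can only increase the Hellinger distance.
Arc $k$ has input subdensity $p_k(x)=\eta^{-1}|\partial_x\tau_k(x;\theta)|\one\{x\in I_k(\xi)\}$.
Let $p_k'$, $\mu_k'$, $c_j'$ and $e_l'$ denote the quantities under $\xi'$.
The squared Hellinger distance is at most
\[
\sum_k\int\big(\sqrt{p_k}-\sqrt{p_k'}\big)^2dx+2\sum_k\int\sqrt{p_kp_k'}\,\Big\{1-e^{-(\mu_k-\mu_k')^2/(8v)}\Big\}dx .
\]
The second sum is at most $C\rho(\xi,\xi')$ by Lemma~\ref{lem:geom}(i).

Away from the folds of arc $k$, the function $\sqrt{p_k}$ is bounded and is Lipschitz in $\xi$ on the common support.
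This region contributes at most $C(\|\xi-\xi'\|^2+\sum_l|e_l-e_l'|)$ to the first sum.
Near a fold, say with the arc to its right, \eqref{eq:morse} gives
\[
\sqrt{p_k(x)}=a_k(|x-c_j|^{1/2};\xi)\,h(x-c_j),\qquad h(u)=u^{-1/4}\one\{u>0\},
\]
where $a_k$ is bounded and Lipschitz.
Changing the first factor contributes at most $C(\|\xi-\xi'\|^2+|c_j-c_j'|)$.
By scaling, changing the second contributes at most
\[
C|c_j-c_j'|^{1/2}\int_{\mathbb R}\{h(u)-h(u-1)\}^2du .
\]
The integral is finite, since the integrand has integrable singularities and is $O(u^{-5/2})$ at infinity.
This proves the Hellinger bound.

Let $\xi_0$ be the regular parameter.
By continuity there are $\xi_n\to\xi_0$ with $n\rho(\xi_n,\xi_0)=4L$.
The Hellinger affinity of the two $n$-fold products is at least $(1-2CL/n)^n$.
The two error probabilities of any test sum to at least half the squared affinity, which is bounded away from zero.
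Since $\rho^{1/2}$ is a metric, the events $\{n\rho(\check\xi,\xi_0)<L\}$ and $\{n\rho(\check\xi,\xi_n)<L\}$ are disjoint.
The lower bound follows by the two-point argument of \citet{LC}.

(ii) Let $b\in\mathcal L(\xi^\star)$.
The constant rank theorem gives a $C^2$ path $\beta_u$ with value $\beta^\star$ and derivative $b$ at $u=0$, along which the landmarks are constant.
Let $a$ be bounded with $\E a(T)=0$.
Draw $T$ with density $g(1+ua)$, set $X=\psi_x(T;\theta^\star)$, and let $k$ be the arc containing $T$.
Given $T$, draw $Y$ from $\mathcal N\{\mu_k(X;\theta_u),v_u\}$.

This law belongs to the model, with parameter $\beta_u$ and latent variable $T_u=\tau_k(X;\theta_u)$.
Indeed, the ranges $I_k$ do not depend on $u$, and \eqref{eq:morse} shows that $dT_u/dT$ is bounded away from zero and infinity.
The same formula shows that $\partial_u\mu_k(X;\theta_u)$ is bounded and continuous in $u$.

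The root density of $(T,Y)$ is thus continuously differentiable in $u$, with finite continuous Fisher information.
This implies differentiability in quadratic mean \citep[Lemma~7.6]{vdV}.
That property passes to any statistic, with the score replaced by its conditional expectation \citep{LY}.
So the law of $(X,Y)$ has score $\dot\ell_b+\E\{a(T)\mid X,Y\}$.
These scores form a linear space, which we take as the tangent set.

The functions $\E\{a(T)\mid X,Y\}$ with $a$ bounded have orthogonal complement $\mathcal H$, so they are dense in $\mathcal H^\perp$.
The entries of $\dot\ell-\tilde\ell$ lie in $\mathcal H^\perp$ and have mean zero.
Hence the entries of $\tilde\ell$ lie in the closure of the tangent set.
Moreover, the inner product of $K\I^{-1}\tilde\ell$ with the score above is $K\I^{-1}\I K^\top b=b$.
Thus $K\I^{-1}\tilde\ell$ is the efficient influence function.
For a linear tangent set, the convolution theorem states that every regular limit law has the centered normal law with the covariance of this function as a factor \citep[Theorem~25.20]{vdV}.
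\end{proof}

\subsection{Proof of Theorem~\ref{thm:pred}}

\begin{proof}
W.h.p.\ the intervals of $E_n$ at end values are bounded away from the fold values.
By Lemma~\ref{lem:geom}(ii), an interval at an end value has probability at most $C$ times its length, and any interval at a fold value has probability at most $C$ times the square root of its length.
Both the length and the probability of $E_n$ are therefore at most $C\rho(\hat\xi,\xi^\star)=O_p(n^{-1})$.

The endpoints of each $I_k$ are landmarks.
So for $x\notin E_n$, we have $x\in I_k(\hat\xi)$ if and only if $x\in I_k(\xi^\star)$.
Matching the branches and using Lemma~\ref{lem:geom}(i), the supremum in (i) is at most
\[
C\|\hat\theta-\theta^\star\|+C\sum_j|c_j(\hat\xi)-c_j(\xi^\star)|^{1/2}=C\|\hat\theta-\theta^\star\|+O_p(n^{-1}).
\]
If $\partial_\xi s(\xi^\star)$ has full column rank, then $\|\hat\xi-\xi^\star\|\le C\|s(\hat\xi)-s(\xi^\star)\|$ w.h.p., and the right side is $O_p(n^{-1})$.
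This proves (i).

For (ii), w.h.p.\ $x_0\notin E_n$ and the true output nearest to $\mu_k(x_0;\hat\theta)$ is $\mu_k(x_0;\theta^\star)$ for every $k$.
The Hausdorff distance then equals $\max_k|\mu_k(x_0;\hat\theta)-\mu_k(x_0;\theta^\star)|$.
Theorem~\ref{thm:rates}(ii) and the delta method give the limit.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:inv}}

\begin{proof}
The root-tracking argument is that of \citet{LL}.
There are finitely many solutions, and each continues as a $C^1$ function of $\theta$ by the implicit function theorem.
None is an end, so by compactness these are all the solutions in the latent domain for $\xi$ near $\xi^\star$.
Their images under $\psi_x$ are Lipschitz in $\theta$, and Theorem~\ref{thm:rates} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Bryant and Williamson(1978)]{BW}
P.~Bryant and J.~A. Williamson. Asymptotic behaviour of classification maximum likelihood estimates. \emph{Biometrika}, 65:273--281, 1978.

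\bibitem[Carrasco and Florens(2000)]{CF}
M.~Carrasco and J.-P. Florens. Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory}, 16:797--834, 2000.

\bibitem[Chamberlain(1987)]{Cham}
G.~Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics}, 34:305--334, 1987.

\bibitem[Chen et~al.(2016)]{CGTW}
Y.-C. Chen, C.~R. Genovese, R.~J. Tibshirani, and L.~Wasserman. Nonparametric modal regression. \emph{Ann. Statist.}, 44:489--514, 2016.

\bibitem[Chernozhukov and Hong(2004)]{CH}
V.~Chernozhukov and H.~Hong. Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica}, 72:1445--1480, 2004.

\bibitem[Donoho(1988)]{Don}
D.~L. Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.}, 16:1390--1420, 1988.

\bibitem[Genovese et~al.(2012)]{GPVW}
C.~R. Genovese, M.~Perone-Pacifico, I.~Verdinelli, and L.~Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.}, 40:941--963, 2012.

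\bibitem[Huang and Yao(2012)]{HY}
M.~Huang and W.~Yao. Mixture of regression models with varying mixing proportions: a semiparametric approach. \emph{J. Amer. Statist. Assoc.}, 107:711--724, 2012.

\bibitem[Ibragimov and Has'minskii(1981)]{IH}
I.~A. Ibragimov and R.~Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem[Kiefer and Wolfowitz(1956)]{KW}
J.~Kiefer and J.~Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.}, 27:887--906, 1956.

\bibitem[Kukush et~al.(2004)]{KMV}
A.~Kukush, I.~Markovsky, and S.~Van Huffel. Consistent estimation in an implicit quadratic measurement error model. \emph{Comput. Statist. Data Anal.}, 47:123--147, 2004.

\bibitem[Le~Cam(1973)]{LC}
L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1:38--53, 1973.

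\bibitem[Le~Cam and Yang(1988)]{LY}
L.~Le~Cam and G.~L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.}, 16:483--520, 1988.

\bibitem[Lepskii(1991)]{Lep}
O.~V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466, 1991.

\bibitem[Lin and Lin(2026)]{LL}
Y.~Lin and D.~K.~J. Lin. Manifold regression. arXiv:2610.11828, 2026.

\bibitem[Lo and Khoo(2024)]{LK}
P.~Lo and Y.~Khoo. Method of moments for estimation of noisy curves. arXiv:2410.23220, 2024.

\bibitem[Page(1954)]{Page}
E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41:100--115, 1954.

\bibitem[Stefanski(1989)]{Stef}
L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18:4335--4358, 1989.

\bibitem[Tsiatis and Ma(2004)]{TM}
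A.~A. Tsiatis and Y.~Ma. Locally efficient semiparametric estimators for functional measurement error models. \emph{Biometrika}, 91:835--848, 2004.

\bibitem[van~der Vaart(1998)]{vdV}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Venter(1967)]{Ven}
J.~H. Venter. On estimation of the mode. \emph{Ann. Math. Statist.}, 38:1446--1455, 1967.

\bibitem[Wolfowitz(1957)]{Wolf}
J.~Wolfowitz. The minimum distance method. \emph{Ann. Math. Statist.}, 28:75--88, 1957.

\end{thebibliography}

\end{document}
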